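# Admissible improved estimation of the positive powers of normal standard deviations when the means are non-negative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study component-wise estimation of $\sigma_i^k$, $k>0$, for two normal populations with non-negative means. We ask whether the Brewster–Zidek estimator still improves on the best affine equivariant estimator (BAEE) when its prior is truncated to the permitted means. If the variances are unrelated, the answer is yes. The resulting generalized Bayes estimator has a closed form, has strictly smaller risk than the BAEE at every parameter value, and is admissible among all estimators. This holds for all sample sizes, all $k>0$, and a family of losses containing the quadratic and entropy losses. If $\sigma_1\le\sigma_2$ and the second sample is pooled into the Brewster–Zidek estimator of $\sigma_1^2$, the answer is no: under quadratic loss the same truncation destroys dominance for all sample sizes. For that model we give Stein-type improvements of the new estimators.

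**Keywords:** Decision theory; Admissibility; Generalized Bayes; Restricted nuisance parameter; Relative risk improvement.

## 1. Introduction

The sign of a mean is often known in advance, as when one measures a concentration or a voltage. This knowledge says something about the variance. A small positive sample mean suggests a small variance, while a large negative one can only be explained by a large variance. A good estimator should therefore shrink the usual estimator for some samples and expand it for others.

For an unrestricted mean, Stein [14] showed that the BAEE of a normal variance is inadmissible. Brewster and Zidek [2] found a generalized Bayes improvement, and Proskin [13] proved it admissible. Kubokawa [6] placed both improvements in one class, using an integral expression of the risk difference (IERD). Maruyama [10] and Kourouklis [5] are recent contributions to this theory.

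For restricted means, Tripathy, Kumar and Pal [15] studied a common standard deviation under $\mu_1\le\mu_2$. They obtained a class of minimax estimators, an admissibility result within that class, and equivariant improvements. Mondal and Patra [11] considered $\sigma_i^k$ under $\sigma_1\le\sigma_2$. They gave Stein-type estimators for restricted means, and a Brewster–Zidek-type generalized Bayes estimator for unrestricted means. In [12] they estimated $\ln\sigma$ under ordered means. Their Stein-type estimator there moves in both directions, but their smooth estimator ignores the sign of the difference of the sample means.

This leaves a natural question: *does a Brewster–Zidek estimator keep its dominance when its prior is truncated to the permitted means?* When the mean itself is estimated, truncating the invariant prior is known to give an improvement (Katz [4], Kubokawa [7]). Here the restricted parameter is a nuisance parameter, and the answer turns out to depend on the model.

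Let $X_1,X_2,S_1,S_2$ be independent, with
$$X_i\sim N(\mu_i,\sigma_i^2/p_i),\qquad S_i\sim\sigma_i^2\chi^2_{p_i-1},\qquad \mu_i\ge0,\quad p_i\ge2 .$$
An estimate $\delta\ge0$ of $\sigma_i^k$ incurs the strictly convex loss $L(\delta/\sigma_i^k)$, where
$$L(u)=\int_1^u(c-1)c^{s-1}\,dc,\qquad 0\le s\le1. \tag{1.1}$$
The choice $s=0$ is the entropy loss $u-\ln u-1$, and $s=1$ is half the quadratic loss $(u-1)^2$. Our results are the following.

1. We obtain in closed form the generalized Bayes estimator of $\sigma_i^k$ for the truncated Brewster–Zidek prior. Its risk is everywhere strictly below that of the BAEE (Theorem 2.2).
2. This estimator is admissible among all estimators (Theorem 2.3). To our knowledge, it is the first explicit admissible improvement of the BAEE under a sign restriction on the mean.
3. Under $\sigma_1\le\sigma_2$, the same truncation of the pooled Brewster–Zidek prior does not give dominance (Theorem 3.1). The order can still be used through Stein's method (Theorem 3.2).

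We begin with the BAEE. For real $m>0$, let $g_m$ and $\bar G_m$ be the density and survival function of $\chi_m$, and put
$$\alpha(m)=\frac{\Gamma\left(\frac{m+sk}2\right)}{2^{k/2}\,\Gamma\left(\frac{m+sk+k}2\right)} .$$

**Lemma 1.1.** *Let $r$ be a positive random variable for which $EL(cr^k)$ is finite for $c>0$. This function of $c$ is strictly convex, with minimizer $Er^{sk}/Er^{sk+k}$. The minimizer decreases if the density of $r$ is multiplied by an increasing function and renormalized. In particular, the BAEE of $\sigma_i^k$ is $\delta_{0i}=\alpha(p_i-1)S_i^{k/2}$, and $\alpha$ is strictly decreasing.*

**Proof.** Differentiate in $c$. The reciprocal of the minimizer is the mean of $r^k$ after weighting the density by $r^{sk}$. An increasing weight raises this mean, and a strictly increasing one raises it strictly. ∎

Section 2 treats unrelated variances and Section 3 ordered variances. Section 4 gives exact risk comparisons and Section 5 concludes. Three technical lemmas are proved in the Appendix. Monotonicity is meant in the weak sense unless we say "strictly".

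## 2. Improved estimation of $\sigma_i^k$ when $\mu_1\ge0$ and $\mu_2\ge0$

Fix $i$ and write
$$X=\sqrt{p_i}X_i,\quad S=S_i,\quad T=X/\sqrt S,\quad \sigma=\sigma_i,\quad \lambda=\sqrt{p_i}\mu_i/\sigma,$$
$$n=p_i-1,\quad N=n+sk,\quad M=N+k,\quad \kappa=\sqrt{\pi/2}.$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $F_m(t)=E\Phi(t\chi_m)$, which is Student's distribution function with $m$ degrees of freedom evaluated at $t\sqrt m$.

### 2.1. Generalized Bayes estimator of $\sigma_i^k$

The Brewster–Zidek prior gives $\sigma$ the measure $d\sigma/\sigma$ and mixes $\lambda\sim N(0,g)$ over $dg/(1+g)$. The mixture has density proportional to $\Phi(-|\lambda|)/\phi(\lambda)$. So the truncated prior is
$$\Pi(d\lambda,d\sigma)=\frac{\Phi(-\lambda)}{\phi(\lambda)}\,d\lambda\,\frac{d\sigma}\sigma,\qquad\lambda\ge0,\ \sigma>0 .$$
An integration by parts gives
$$\int_0^\infty\phi(x-\lambda)\frac{\Phi(-\lambda)}{\phi(\lambda)}\,d\lambda=\frac{H(x)}x,\qquad H(x)=\Phi(x)-\tfrac12e^{-x^2/2}.$$
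Hence $r=\sqrt S/\sigma$ has posterior density proportional to $g_n(r)|H(Tr)|$. By Lemma 1.1, the generalized Bayes estimator is
$$\delta_{Bi}=\alpha(n)\,q(T)\,S^{k/2},\qquad q(t)=\frac{EH(t\chi_N)}{EH(t\chi_M)}=\frac{2F_N(t)-(1+t^2)^{-N/2}}{2F_M(t)-(1+t^2)^{-M/2}}, \tag{2.1}$$
with $q(0)=\alpha(n+1)/\alpha(n)$ by continuity.

For $x,t>0$, put $v_\pm(x)=1\pm\kappa x$, $q_\pm(t)=q(\pm t)$ and $H_\pm(x)=\pm H(\pm x)$. Then
$$H_\pm(x)=\int_0^xv_\pm(y)\phi(y)\,dy,\qquad e^{x^2/2}H_-(x)=\int_0^\infty(1-e^{-xy})\phi(y)\,dy. \tag{2.2}$$
In particular $0<H_-<H_+$. We shall use two standard facts.

**(A)** If $v>0$ and $w/v$ is (strictly) monotone, then $\int_0^xw\big/\int_0^xv$ is (strictly) monotone in the same direction.

**(B)** For $c>0$, the function $\psi_c=cg_M-g_N$ changes sign once, from negative to positive. Suppose that $K>0$ and $\int\psi_cK=0$, that is, $c=EK(\chi_N)/EK(\chi_M)$. If $\tilde K/K$ is increasing, then $\int\psi_c\tilde K\ge0$. The inequality is reversed for a decreasing ratio and is strict for a strictly monotone one.

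**Lemma 2.1.** *For $t>0$:*

*(i) $N/M\le q_+(t)<1$, and $q_+(t)\to1$ as $t\to\infty$;*

*(ii) $q_-$ increases strictly to $\infty$, and $q_-(t)\le(1+t^2)^{k/2}$;*

*(iii) $q_-(t)>q_+(t)$ and $q_-(t)>q_+(2t)$.*

**Proof.** (i) The function $H_+$ increases strictly to 1, and $H_+(x)/x^2=\int_0^1(x^{-1}+\kappa u)\phi(xu)\,du$ decreases. Apply (B) with $K=1$ and with $K=r^2$.

(ii) The bound follows from (2.2) and (B) with $K=e^{-t^2r^2/2}$. The limit holds because $t^mEH_-(t\chi_m)$ has a finite positive limit for every $m>0$. Since $H_-(0)=H_-(\infty)=0$,
$$\frac{H_-(x)}{xH_-'(x)}=\begin{cases}\displaystyle\int_0^1\frac{1-\kappa xu}{1-\kappa x}\,e^{x^2(1-u^2)/2}\,du,&\kappa x<1,\\[3mm]\displaystyle-\int_1^\infty\frac{\kappa xu-1}{\kappa x-1}\,e^{x^2(1-u^2)/2}\,du,&\kappa x>1.\end{cases}$$
The first integral increases strictly in $x$ and the second decreases strictly. So $xH_-'/H_-$ is strictly decreasing. Thus $H_-(t_2r)/H_-(t_1r)$ decreases strictly in $r$ for $t_1<t_2$, and (B) gives the monotonicity.

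(iii) By (A) and (B), it suffices that $v_-/v_+$ and $e^{3x^2/2}(1-\kappa x)/(1+2\kappa x)$ be strictly decreasing. The first is clear. The derivative of the second has the sign of $x(1-\kappa x)(1+2\kappa x)-\kappa$, which is at most $3/(4\kappa)-\kappa<0$. ∎

### 2.2. Dominance over the BAEE

The estimator (2.1) exceeds the BAEE for large negative $T$. By (A) and (B), it lies below the Brewster–Zidek estimator for all $T>0$. So it falls outside the IERD class of [6] on both half-lines. For small $\lambda$ we shall pair the contributions of $T=t$ and $T=-t$ to the risk. For larger $\lambda$ we use the level sets of $q$, in the spirit of [2, 6].

**Theorem 2.2.** *Let $p_i\ge2$, $k>0$ and $0\le s\le1$. Under the loss (1.1), the risk of $\delta_{Bi}$ is strictly smaller than that of $\delta_{0i}$ for all $\mu_i\ge0$ and $\sigma_i>0$.*

**Proof.** Let $Z=X/\sigma\sim N(\lambda,1)$ and $\gamma_0=\alpha(n)^sE\chi_n^{sk}$. Then
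$$(\alpha(n)r^k)^sg_n(r)=\gamma_0g_N(r),\qquad(\alpha(n)r^k)^{s+1}g_n(r)=\gamma_0g_M(r).$$
So the risk of $\delta_{0i}$ minus that of $\delta_{Bi}$ is $\gamma_0\Delta$, where
$$\Delta=-\int_0^\infty E\left[\int_1^{q(Z/r)}c^{s-1}\psi_c(r)\,dc\right]dr. \tag{2.3}$$
The integral converges absolutely, since $N/M\le q(t)\le(1+t^2)^{k/2}$ and $n>0$.

**Case 1: $0\le\lambda\le\kappa$.** For a function $w$ on $(0,\infty)$, define
$$A_w(t)=\int_0^\infty w(x)\phi(x)\bar G_N(x/t)\,dx,\qquad B_w(t)=\int_0^\infty w(x)\phi(x)\bar G_M(x/t)\,dx,$$
and $C_w=B_w-A_w$. Put $w_\pm(x)=e^{\pm\lambda x}$. Splitting (2.3) by the sign of $Z$ gives $\Delta=e^{-\lambda^2/2}(\Delta_++\Delta_-)$. Dropping the subscript $\pm$ from $q,v,w$, we have $q=A_v/B_v$ and
$$\Delta_\pm=\int_0^\infty\left[A_w'\int_1^qc^{s-1}dc-B_w'\int_1^qc^s\,dc\right]dt .$$

Let
$$\omega(q)=\frac{L(q)}{(q-1)^2}=\int_0^1u(1-u+uq)^{s-1}du,\qquad\Omega(q)=\int_1^q\omega(c)\,dc .$$
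The integral representation shows that $q\omega(q)$ is increasing, and that $0\le\Omega(q)\le q^s\ln q$ for $q\ge1$. Differentiation verifies that
$$\int_1^qc^{s-1}dc=\Omega-(1-q)\omega,\qquad\int_1^qc^s\,dc=\Omega-q(1-q)\omega .$$
The integrand of $\Delta_\pm$ is therefore $(1-q)\omega(q)(qB_w'-A_w')-\Omega(q)C_w'$.

Integrate the last term by parts. There are no boundary terms, because $C_w(0+)=0$, while $C_w=O(t^{-N})$ and $\Omega(q)=O(t^{sk}\ln t)$ at infinity. Using $1-q=C_v/B_v$ and $q'=-(qB_v'-A_v')/B_v$, we get the improper integral
$$\Delta_\pm=\int_0^\infty\frac{\omega(q)}{B_v}\Big[C_v\,(qB_w'-A_w')-C_w\,(qB_v'-A_v')\Big]dt. \tag{2.4}$$

Now put
$$\Psi=\bar G_M-\bar G_N>0,\qquad\zeta_c(y)=\frac{y\psi_c(y)}{\Psi(y)},\qquad\nu_t(dx)=\phi(x)\Psi(x/t)\,dx .$$
Then $C_w=\int w\,d\nu_t$ and $t(qB_w'-A_w')=\int w(x)\zeta_q(x/t)\,\nu_t(dx)$, and likewise for $v$. Symmetrizing the bracket in (2.4) yields
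$$\Delta_++\Delta_-=\int_0^\infty\iint_{0<x<y}(\Gamma_+d_++\Gamma_-d_-)\,\nu_t(dx)\,\nu_t(dy)\,\frac{dt}t,$$
where
$$d_\pm=v_\pm(x)w_\pm(y)-v_\pm(y)w_\pm(x),\qquad\Gamma_\pm=\frac{q_\pm\,\omega(q_\pm)}{A_{v_\pm}}\big[\zeta_{q_\pm}(y/t)-\zeta_{q_\pm}(x/t)\big].$$
Three inequalities hold for $x<y$.

- $\Gamma_->\Gamma_+>0$. Indeed, $q_->q_+\ge N/M$ and $0<A_{v_-}<A_{v_+}$. By Lemma 6.1, the increment of $\zeta_c$ is positive and increasing in $c\ge N/M$.
- $d_->0$, because $(1-\kappa x)e^{\lambda x}$ is strictly decreasing when $0\le\lambda\le\kappa$.
- $d_++d_-=2(\cosh\lambda y-\cosh\lambda x)+2\kappa(x\sinh\lambda y-y\sinh\lambda x)\ge0$.

Hence
$$\Gamma_+d_++\Gamma_-d_-=\Gamma_+(d_++d_-)+(\Gamma_--\Gamma_+)d_->0,$$
and so $\Delta>0$.

**Case 2: $\lambda\ge\kappa$.** For a set $\mathcal E\subset\mathbb R$, put $I_c(\mathcal E)=\int_0^\infty\psi_c(r)P(Z/r\in\mathcal E)\,dr$. By (2.3),
$$\Delta=\int_0^1c^{s-1}I_c(\{q<c\})\,dc-\int_1^\infty c^{s-1}I_c(\{q>c\})\,dc. \tag{2.5}$$
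Note that $\int\psi_c(r)H(tr)\,dr=0$ whenever $q(t)=c$.

For $c>1$, Lemma 2.1 gives $\{q>c\}=(-\infty,-a)$ with $a>0$ and $q(-a)=c$. The function
$$e^{x^2/2}\Phi(-x-\lambda)=\int_\lambda^\infty e^{-xy}\phi(y)\,dy$$
is strictly decreasing. By (2.2), so is $\Phi(-x-\lambda)/H_-(x)$. Thus $I_c(\{q>c\})<0$ by (B).

For $c<1$, the set $\{q<c\}$ is a disjoint union of bounded open intervals, and $q=c$ at their end points. By Lemma 2.1(ii), each interval is of one of two types.

*Type $(b_1,b_2)$ with $b_1\ge0$.* The ratio of $P(b_1r<Z<b_2r)$ to $H_+(b_2r)-H_+(b_1r)$ is a constant times the $dH_+$-average of $e^{\lambda x}/(1+\kappa x)$ over $(b_1r,b_2r)$. The averaged function is increasing because $\lambda\ge\kappa$. So the ratio increases in $r$, and (B) gives $I_c((b_1,b_2))\ge0$.

*Type $(-a,b)$ with $a,b>0$.* Lemma 2.1(iii) gives $q_-(b/2)>q_+(b)=q_-(a)$, so $\theta=a/b<1/2$. With $\beta$ and $U$ as in Lemma 6.2,
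$$e^{\lambda^2/2}P(-ar<Z<br)=\beta H_-(ar)+\int_0^{br}U(x)\phi(x)\,dx .$$
The first term integrates to zero against $\psi_c$. By Lemma 6.2 and (A), the ratio of the second term to $H_+(br)$ is increasing. So (B) gives $I_c((-a,b))\ge0$.

Substituting these inequalities in (2.5) gives $\Delta>0$. ∎

### 2.3. Admissibility

**Theorem 2.3.** *Under the assumptions of Theorem 2.2, $\delta_{Bi}$ is admissible among all estimators based on $(X_1,X_2,S_1,S_2)$, on the parameter space $\mu_1,\mu_2\ge0$, $\sigma_1,\sigma_2>0$.*

**Proof.** We use Blyth's method [1], with squared cut-off functions as in Brown and Hwang [3]. Fix the parameters of the other population, so that its sample does not affect the posterior. Write $E^*$ for posterior expectation under $\Pi$. Constants $C$ depend only on $n,k,s$. Recall that $\Phi(-\lambda)/\phi(\lambda)$ lies between two positive multiples of $1/(1+\lambda)$.

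*Step 1: uniform posterior bounds.* Put
$$\hat\sigma^2=S+\min(X,0)^2,\qquad v=\hat\sigma/\sigma. \tag{2.6}$$
The posterior density of $v$ is proportional to $g_n(v)K(v)$. Here $K(v)=H_+(Tv)$ if $X>0$, and $K(v)=e^{x^2/2}H_-(x)$ at $x=|X|v/\hat\sigma$ if $X<0$. In both cases $K$ increases and $K(v)/v^2$ decreases, by (2.2). So the density lies between $C^{-1}\min(1,v^2)g_n(v)$ and $C\max(1,v^2)g_n(v)$.

Given $\sigma$, put $x=X/\sigma$. If $x\ge0$, the posterior density of $\lambda$ is at most $C(1+|\lambda-x|)\phi(\lambda-x)$. If $x<0$, then $\lambda$ is stochastically smaller than it is for $x=0$. Consequently every posterior moment of
$$D=2|\ln v|+|\lambda-\max(x,0)|$$
is bounded uniformly in the data.

Also, $Q=\delta_{Bi}/\sigma^k$ equals $v^kE^*v^{sk}/E^*v^{sk+k}$. So $C^{-1}v^k\le Q\le Cv^k$ and $E^*Q^s=E^*Q^{s+1}$.

*Step 2: the cut-offs.* Put
$$\rho=1+|\ln\sigma|+\ln(1+\lambda),\qquad\hat\rho=1+|\ln\hat\sigma|+\ln(1+\max(T,0)).$$
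Then $|\rho-\hat\rho|\le D$. For $0<\varepsilon\le1/2$ and $J=e^{1/\varepsilon^2}$, let
$$h(\rho)=\rho^{-\varepsilon}(1+\rho/J)^{-2},\qquad\text{so that}\qquad|h'|=h\left(\frac\varepsilon\rho+\frac2{J+\rho}\right).$$
We have $h\uparrow1$ as $\varepsilon\downarrow0$. Between points of $[1,\infty)$ at distance at most $D$, both $h$ and $|h'|$ change by a factor of at most $(1+D)^4$.

The prior has a bounded density in the coordinates $(\ln\sigma,\ln(1+\lambda))$. Hence $\int h^2d\Pi\le C\int_1^\infty h^2\rho\,d\rho<\infty$, and
$$\int h'(\rho)^2\,d\Pi\le C\int_1^\infty h'(\rho)^2\rho\,d\rho\le C(\varepsilon+J^{-2\varepsilon})\longrightarrow0. \tag{2.7}$$

*Step 3: the Bayes risk gap.* Let $a=E^*[h(\rho)^2Q^s]$ and $b=E^*[h(\rho)^2Q^{s+1}]$. The derivative of $E^*[h^2L(cQ)]$ in $c$ is $(bc-a)c^{s-1}$. Its value at $c=1$ therefore exceeds its minimum by
$$\int_{a/b}^1(bc-a)c^{s-1}dc\le\frac{(a-b)^2}{2\min(a,b)}. \tag{2.8}$$
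By Steps 1 and 2,
$$|a-b|=\big|E^*[(h(\rho)^2-h(\hat\rho)^2)(Q^s-Q^{s+1})]\big|\le C\,h(\hat\rho)\,|h'(\hat\rho)| .$$
Jensen's inequality $E^*W\ge\exp E^*\ln W$ gives
$$\min(a,b)\ge h(\hat\rho)^2/C,\qquad E^*h'(\rho)^2\ge h'(\hat\rho)^2/C .$$
Thus (2.8) is at most $CE^*h'(\rho)^2$. Integrate this against the marginal measure of the data and use (2.7). The integrated risk of $\delta_{Bi}$ under $h^2\Pi$ is finite by Theorem 2.2, and it exceeds the smallest possible value by an amount tending to 0.

Suppose that $\delta$ has risk nowhere larger than $\delta_{Bi}$ and differs from it on a set of positive measure. By strict convexity, $(\delta+\delta_{Bi})/2$ has strictly smaller risk everywhere. Its integrated gain under $h^2\Pi$ is positive and increases as $\varepsilon\downarrow0$, which is a contradiction. ∎

Theorems 2.2 and 2.3 use only the joint law of $(X,S)$, so they also apply to the model of [15].

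**Corollary 2.4.** *Suppose instead that $\sigma_1=\sigma_2=\sigma$ and that the only restriction on the means is $\mu_1\le\mu_2$. In (2.1), take*
$$X=(X_2-X_1)(1/p_1+1/p_2)^{-1/2},\qquad S=S_1+S_2,\qquad n=p_1+p_2-2 .$$
*The resulting estimator has everywhere smaller risk than the BAEE of $\sigma^k$. It is admissible among estimators that are unchanged by a common shift of both samples.*

**Remark 2.1.** The BAEE remains minimax when a mean is restricted to a half-line; see [9]. Hence $\delta_{Bi}$ is admissible and minimax.

**Remark 2.2.** Two obvious competitors are inadmissible. Condition on $T$ and apply Lemma 1.1, as in Theorem 2.2 of [12]. The best multiple of $S^{k/2}$ is at most $\alpha(n+1)(1+T^2)^{k/2}$ for $T>0$, and at least this value for $T<0$. The untruncated Brewster–Zidek estimator violates the second bound for large $|T|$. The Bayes estimator for $d\mu\,d\sigma/\sigma$ on $\mu\ge0$ equals the BAEE at $T=0$, so it violates the first bound for small $T>0$.

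## 3. Improved estimation when, in addition, $\sigma_1\le\sigma_2$

### 3.1. Generalized Bayes estimator of $\sigma_1^2$

Take $i=1$, $k=2$ and the loss $(u-1)^2$, so that $N=n+2\ge3$. Put $Y=S_2+p_2X_2^2$ and $m=p_2+1$. Consider the prior
$$\frac{d\sigma_1\,d\sigma_2}{\sigma_1\sigma_2}\ \text{ on }\sigma_1<\sigma_2,\qquad\mu_2=0,\qquad\sqrt{p_1}\mu_1\sim N(0,\sigma_2^2-\sigma_1^2). \tag{3.1}$$
Its Bayes rule is the Brewster–Zidek-type estimator of [11], with $S_2$ replaced by $X^2+Y$ and $p_2-1$ by $m$. Since $(X^2+Y)/\sigma_1^2$ is a mixture of $\chi^2_{m+2j}$ variables, $j\ge0$, the argument of [2, 6] shows that this rule dominates the BAEE.

Let $\delta_P$ be the Bayes rule when (3.1) is truncated to $\mu_1\ge0$.

**Theorem 3.1.** *For all $p_1,p_2\ge2$, the estimator $\delta_P$ fails to dominate the BAEE. At $\sigma_1=\sigma_2=1$ and $\mu_1=0$, its risk is strictly larger than that of $\delta_{01}$ for all sufficiently large $\mu_2$.*

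**Proof.** Truncation multiplies the posterior density of $(\sigma_1,\sigma_2)$ by $\Phi\big(X\sqrt{\sigma_1^{-2}-\sigma_2^{-2}}\big)$. With $\hat\sigma$ as in (2.6), change variables to $\hat\sigma^2(\sigma_1^{-2}-\sigma_2^{-2})$ and $(S+X^2+Y)\sigma_2^{-2}$. This gives
$$\delta_P=\hat\sigma^2\,\frac{E(V+\epsilon W)^{n/2}}{E(V+\epsilon W)^{n/2+1}},\qquad\epsilon=\frac{\hat\sigma^2}{S+X^2+Y}\le1. \tag{3.2}$$
Here the data are fixed, $V$ and $W\sim\chi_m^2$ are independent, and $V$ has density proportional to $e^{-vS/(2\hat\sigma^2)}\Phi(X\sqrt v/\hat\sigma)$.

The last function lies between $C^{-1}e^{-v/2}/(1+\sqrt v)$ and $e^{-v/2}$. So the ratio in (3.2) is continuously differentiable in $\epsilon\in[0,1]$, and both it and its derivative are bounded uniformly in the data. Also, $EV^{j/2-1}$ is proportional to $(2\hat\sigma^2/S)^{j/2}\Gamma(j/2)F_j(T)$, with a factor not depending on $j$.

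Put $\xi=1-F_N/F_{N+2}$ and $\delta_\infty=S(1-\xi(T))/N$. It follows that $\delta_P+\delta_\infty\le C\hat\sigma^2$ and $Y|\delta_P-\delta_\infty|\le C\hat\sigma^4$. Moreover, as $Y\to\infty$,
$$Y(\delta_P-\delta_\infty)\longrightarrow\frac{mS^2}{2N}\left(\frac{F_{N-2}}{F_{N+2}}-\frac{F_N^2}{F_{N+2}^2}\right)(T)=-\frac{mS^2}{2N}\,\xi(T)\left(\frac{1+NT^2}{N-1}+\xi(T)\right). \tag{3.3}$$
The equality uses the elementary recursions
$$F_{j+2}-F_j=\frac{tF_j'}j,\qquad F_{j+2}'=\frac{(j+1)F_j'}{j(1+t^2)}. \tag{3.4}$$

Now let $\sigma_1=1$ and $\mu_1=0$. Then $E[S^jf(T)]=ES^j\int fF'_{n+2j}\,dt$. Let $R_0$ and $R_\infty$ be the risks of $\delta_{01}=S/N$ and $\delta_\infty$. We have
$$R_\infty-R_0=\frac nN\int\big[(\xi^2-2\xi)F_{N+2}'+2\xi F_N'\big]dt=-\frac nN\Big[\xi^2F_{N+2}\Big]_{-\infty}^\infty=0,$$
because $\xi\to0$ at $+\infty$, while $\xi=O(t^2)$ and $F_{N+2}=O(|t|^{-N-2})$ at $-\infty$.

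Let $R_y$ be the conditional risk of $\delta_P$ given $Y=y$. Dominated convergence, (3.3) and (3.4) give $y(R_y-R_0)\to-mnI/N$ as $y\to\infty$, where
$$I=\int_{-\infty}^\infty\xi\left(\frac{1+Nt^2}{N-1}+\xi\right)\big(3-Nt^2-(N+3)\xi\big)\frac{F_{N+2}'}{1+t^2}\,dt. \tag{3.5}$$
By Lemma 6.3, $I<0$. So there are $c,y_0>0$ with $R_y-R_0\ge c/y$ for $y\ge y_0$. The risk of $\delta_P$ minus $R_0$ is then at least
$$c\,E[Y^{-1};Y\ge y_0]-R_0P(Y<y_0).$$
As $\mu_2\to\infty$, the first term is at least a positive multiple of $\mu_2^{-2}$, and the second is exponentially small. ∎

**Remark 3.1.** Formula (3.2) also gives the Bayes rule for an $m$-variate normal mean with common variance, when the Brewster–Zidek prior is truncated to a half-space through the origin. In that case $Y$ is the squared length of the $m-1$ unrestricted coordinates, and the proof above applies for every $m\ge2$. Thus, for the variance under quadratic loss, *truncation to a half-space preserves dominance if and only if $m=1$.*

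### 3.2. Stein-type estimators of $\sigma_1^k$ and $\sigma_2^k$

We return to general $k$ and $s$, and apply the conditioning argument of [14, 11] to the new estimators. Put $P_i=\alpha(p_1+p_2-1)(S_1+S_2+p_iX_i^2)^{k/2}$.

**Theorem 3.2.** *If $\mu_1,\mu_2\ge0$ and $\sigma_1\le\sigma_2$, then*
$$\delta_{S1}=\begin{cases}\min\{\delta_{B1},P_1\},&X_1>0,\\\delta_{B1},&\text{otherwise},\end{cases}\qquad\delta_{S2}=\begin{cases}\max\{\delta_{B2},P_2\},&X_2<0,\\\delta_{B2},&\text{otherwise}\end{cases}$$
*dominate $\delta_{B1}$ and $\delta_{B2}$ respectively, and hence also the BAEEs.*

**Proof.** Given $S_2/S_1$ and $X_i/\sqrt{S_i}$, the variable $r=(S_1+S_2+p_iX_i^2)^{1/2}/\sigma_i$ has density proportional to $g_{p_1+p_2-1}(r)e^{ar^2+br}$. We have $a,b\ge0$ if $i=1$ and $X_1>0$, and $a,b\le0$ if $i=2$ and $X_2<0$. By Lemma 1.1, the conditionally best multiple of $P_i$ is at most 1 in the first case and at least 1 in the second. So each truncation strictly lowers the conditional risk whenever it is active.

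It is active with positive probability. For $i=1$, this happens when $S_2/S_1$ and $X_1/\sqrt{S_1}>0$ are small, since $\alpha(p_1)>\alpha(p_1+p_2-1)$. For $i=2$, it happens when $X_2<0$ and $S_1/(S_2+p_2X_2^2)$ is large. ∎

## 4. An exact risk comparison

The relative risk improvement (RRI) is the percentage by which an estimator lowers the risk of the BAEE. At $\mu_i=0$, the untruncated one-sample Brewster–Zidek estimator has RRI zero. This known fact is the case $v=w=1$ of (2.4). The truncated prior gains appreciably at the same point.

**Example 4.1.** Let $p_i=3$, $k=2$ and $z=X/\sqrt{S+X^2}$. At $\mu_i=0$, the variable $z$ is uniform on $(-1,1)$ and independent of $(S+X^2)/\sigma^2\sim\chi_3^2$.

(i) Under the quadratic loss $(u-1)^2$,
$$\delta_{Bi}=\frac{(1-z)(3-2z)}{15-21z+8z^2}\,(S+X^2).$$
Its risk at $\mu_i=0$ is
$$\frac25+\frac65\int_{-1}^1\left(\frac{z(2-z)}{15-21z+8z^2}\right)^2dz\approx0.456,$$
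against $1/2$ for the BAEE. The RRI is about 9%.

(ii) Under the entropy loss,
$$\delta_{Bi}=\frac{1-z}{3-2z}\,(S+X^2).$$
The risk of the BAEE is Euler's constant, and at $\mu_i=0$ the new estimator lowers it by $\frac32-\frac78\ln5$. The RRI is about 16%.

## 5. Conclusions

Truncating the Brewster–Zidek prior to a non-negative mean gives an explicit estimator of $\sigma_i^k$ that improves on the BAEE everywhere and cannot itself be improved when the variances are unrelated. The construction does not survive pooling with a second sample of larger variance, although Stein's method can still use that sample.

Two questions remain open. The proofs do not cover the symmetric and Linex losses considered in [11]. We also do not know an explicit admissible improvement under the sign restrictions and $\sigma_1\le\sigma_2$ together, and Theorem 3.1 rules out the most natural candidate.

## 6. Appendix

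**Lemma 6.1.** *For $c\ge N/M$ and $0<x<y$, the increment $\zeta_c(y)-\zeta_c(x)$ is positive and increasing in $c$.*

**Proof.** Write $g_M(y)=\gamma y^kg_N(y)$. For $l\ge-N$, the function $f(y)=y\psi_c(y)-l\Psi(y)$ vanishes at $0$ and at $\infty$, and
$$f'(y)=g_N(y)\big[-(N+l)+y^2+\gamma(cM+l)y^k-\gamma c\,y^{k+2}\big].$$
Here $cM+l\ge0$. Descartes' rule of signs holds for real exponents [8]. So $f'$ has at most two positive zeros if $l>-N$, and at most one if $l=-N$.

By Rolle's theorem, $\zeta_c$ takes each value $l>-N$ at most once and never takes the value $-N$. It is continuous, tends to $-N$ at 0, and is positive for large $y$. Hence it is strictly increasing.

It follows that $yg_M/\Psi=\lim_{c\to\infty}\zeta_c/c$ is increasing. This function equals $\partial\zeta_c/\partial c$, which proves the second claim. ∎

**Lemma 6.2.** *Let $\lambda\ge\kappa$, $0<\theta\le1/2$ and $\beta=\max(2-\lambda/\kappa,0)$. Put*
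$$D(y)=e^{-\lambda y}-\beta(1-\kappa y),\qquad U(x)=e^{\lambda x}+\theta e^{(1-\theta^2)x^2/2}D(\theta x).$$
*Then $U(x)/(1+\kappa x)$ is increasing on $(0,\infty)$.*

**Proof.** We first show that $D\ge0$, and that $D'^2\le DD''$ wherever $D'<0$. Both claims are clear if $\beta=0$, so let $\beta>0$. The first is clear for $\kappa y\ge1$. For $\kappa y<1$, it follows from
$$e^{-\lambda y}=e^{-\kappa y}e^{-(1-\beta)\kappa y}\ge(1-\kappa y)\beta .$$
For the second claim, compute
$$DD''-D'^2=\beta\kappa\big[\lambda e^{-\lambda y}(\beta+\lambda y)-\beta\kappa\big].$$
If $\beta+\lambda y\le1$, then $e^{-\lambda y}(\beta+\lambda y)\ge\beta$, so the bracket is non-negative. If $\beta+\lambda y>1$, the bracket exceeds $-D'(y)$. This proves both claims.

With $u=(1-\theta^2)x$, the second derivative of $e^{(1-\theta^2)x^2/2}D(\theta x)$ has the sign of
$$(1-\theta^2)D+u^2D+2u\theta D'+\theta^2D'',$$
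which is non-negative by these claims and $D''>0$. So $U$ is convex, and $(1+\kappa x)U'-\kappa U$ is increasing. Its value at 0 is
$$(1+\theta)\big[\lambda(1-\theta)-\kappa+\beta\kappa\theta\big]\ge(1+\theta)(\lambda-\kappa)(1-2\theta)\ge0. \qquad ∎$$

**Lemma 6.3.** *For $N\ge3$, the integral $I$ in (3.5) is negative.*

**Proof.** Let $\tau=F_{N+2}'\propto(1+t^2)^{-(N+3)/2}$ and $\langle f\rangle=\int f\tau/(1+t^2)\,dt$. By (3.4),
$$\xi=\frac{t(1+t^2)\tau}{(N+1)F_{N+2}},\qquad t(1+t^2)\xi'=(1-Nt^2)\xi-(N+1)\xi^2 .$$
The function $|\xi|/t^2$ decreases in $|t|$ on each half-line. For $t>0$ this is immediate. For $t<0$, substituting $w=(1+t^2)/(1+x^2)$ in $F_{N+2}(t)=\int_{-\infty}^t\tau(x)\,dx$ gives
$$\frac{t^2}{|\xi|}=\frac{N+1}2\int_0^1w^{N/2}\left(1+\frac{1-w}{t^2}\right)^{-1/2}dw,$$
which increases in $|t|$.

The functions $t\tau\xi^2$, $t^3\tau\xi$ and $\tau\xi/t$ are smooth and vanish at $\pm\infty$. Integrating their derivatives gives, in turn,
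$$2(N+1)\langle\xi^3\rangle=\langle(3-(3N+2)t^2)\xi^2\rangle,$$
$$\langle t^2(4-2Nt^2)\xi\rangle=(N+1)\langle t^2\xi^2\rangle,\qquad(2N+4)\langle\xi\rangle=-(N+1)\langle\xi^2/t^2\rangle .$$
Since $(1+Nt^2)(3-Nt^2)=3+\frac N2t^2(4-2Nt^2)$, these identities remove the linear and cubic terms from (3.5). We obtain
$$I=\big\langle(\xi/t^2)^2\,t^2P(t^2)\big\rangle,\qquad P(x)=-a_0+a_1x+a_2x^2,$$
where
$$a_0=\frac{3(N+1)}{2(N-1)(N+2)},\qquad a_1=\frac12-\frac4{N-1}-\frac3{N+1},\qquad a_2=1-\frac3{N-1}-\frac1{N+1}.$$

If $a_2\le0$, then $a_1<a_2\le0$, so $P<0$ on $(0,\infty)$ and $I<0$.

If $a_2>0$, then $P$ changes sign once on $(0,\infty)$, from negative to positive. Since $(\xi/t^2)^2$ decreases in $|t|$ on each half-line, it suffices to show that $\langle t^2P(t^2)\rangle<0$. Under the density proportional to $t^2(1+t^2)^{-(N+5)/2}$, we have $Et^2=3/N$ and $Et^4=15/(N(N-2))$. Using $a_0\ge3/(2N)$ and $a_2<(N-2)/(N+1)$, we get
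$$N\,EP(t^2)<-\frac{12}{N-1}-\frac9{N+1}+\frac{15}{N+1}<0. \qquad ∎$$
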